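\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{\arg\!\max}
\newcommand{\mcx}{\mathcal{X}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\mcp}{\mathcal{P}}
\newcommand{\mbe}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Reg}{\texttt{Reg}}

\title{\LARGE \bf A Short Proof of the UCRL-LP Regret Bound\\
Using a Multiplicative Simulation Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Leon and Etesami showed that their algorithm UCRL-LP has regret
$O(LX\sqrt{TA\log(TXA/\delta)})$, with probability at least $1-5\delta$, over
$T$ episodes of an unknown layered Markov decision process with $X$ states, $A$
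actions and episode length $L$. We give a short proof of this theorem, with
constant $14$ and probability $1-4\delta$. The usual analysis writes the regret
as a sum of confidence radii plus a martingale, and controls the martingale with
a concentration inequality. We remove that stage. After the value functions are
shifted by a constant, the Bellman equation itself bounds an exponential moment
of the regret, and Markov's inequality applies. The only result we quote is
Hoeffding's inequality for independent samples.
\end{abstract}

{\bf \emph{--Keywords:} episodic reinforcement learning, optimism, regret
analysis, simulation lemma, linear programming.}

\section{Introduction}\label{sec:intro}

A learner in an unknown Markov decision process (MDP) must collect reward while
finding out how the process works. An optimistic learner keeps a set of models
that fit its observations and acts as if the most favorable one were true. It
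can then lose reward only by going where its estimates are poor, and going there
improves them. The UCRL-LP algorithm of Leon and Etesami \cite{leon} implements
this principle with a linear program over occupancy measures.

One obstacle separates this explanation from a high-probability regret bound.
The regret of an episode is an average over all the trajectories that the policy
could produce, but the estimates improve only along the trajectory that occurs.
Existing analyses treat the discrepancy as a separate error term.

In this paper, we prove the main theorem of \cite{leon} without forming such a
term. Let $\Delta$ be the regret of an episode of length $L$, and let $Z$ be the
sum of the confidence radii along its trajectory. We show directly that, when
the confidence sets contain the true model,
\begin{equation}\label{eq:idea}
  \mbe\big[e^{-Z}\big]\le 1-\frac{\Delta}{3L}.
\end{equation}
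These inequalities multiply over episodes, and the sum of all the $Z$'s has a
deterministic bound. The theorem then follows from Markov's inequality.

\subsection{Related Works}

UCRL-LP takes its $\ell_1$ confidence sets and doubling epochs from UCRL2
\cite{jaksch}, and its use of occupancy measures from \cite{rosenberg,jin}. The
analysis in \cite{leon} splits the regret into four terms and has twelve lemmas,
five of them quoted from \cite{rosenberg}. It propagates the distance between
two occupancy measures through the layers, and it has separate martingale and
counting arguments for transitions and for rewards.

A shorter route is known. One compares value functions, as in the simulation
lemma of Kearns and Singh \cite{kearns}, unrolls the comparison along the
observed trajectories, and bounds the resulting martingale by the
Azuma--Hoeffding inequality. The simplest version we know, and the closest work
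to ours, is that of Neu and Pike-Burke \cite[Theorem 4]{neu}, written for known
rewards. Another route compares visit counts with sums of visit probabilities
\cite{dann,menard}. It needs a concentration bound for the counts and a separate
treatment of rarely visited pairs.

Nonlinear forms of the simulation lemma have appeared for other purposes. Lobel
and Parr \cite{lobel} obtain a sharp version with factors $(1-\eps/2)^h$, where
$\eps$ is one error bound shared by all states and actions. Huang, Yang and
Liang \cite{huang} bound model error by truncated value functions in reward-free
exploration. In \eqref{eq:idea} the errors vary along a random trajectory. We
are not aware of an earlier use of this inequality to bound regret.

\subsection{Contributions}

The algorithm and the order of its regret are those of \cite{leon}. Our
contribution is the proof.
\begin{itemize}
\item Relative to \cite{leon}, it needs no regret decomposition, no distance
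between occupancy measures and no summation lemma for epochs. Reward and
transition errors are handled in the same line.
\item Relative to \cite{neu}, it needs no martingale difference sequence and no
martingale concentration inequality. The observation that a shifted value
difference is at least $2L$ replaces them (Lemma~\ref{lem:sim}). The deviation
term, which is $L\sqrt{2LT\log(1/\delta)}$ in \cite{neu} in our notation,
becomes $3L\log(1/\delta)$, at the price of a constant factor on the radii.
\end{itemize}
The remaining ingredients are standard, and we prove them in full.
Lemma~\ref{lem:conf} uses the union bound over subsets of Weissman et al.\
\cite{weissman}, and Lemma~\ref{lem:count} is a form of the counting argument of
\cite{jaksch}. Dividing out factors $1+\eps$ to obtain a supermartingale is
familiar from Robbins and Siegmund \cite{robbins}. Multiplying conditional
exponential moments before applying Markov's inequality is also classical; see,
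e.g., \cite[Appendix A]{foster}.

\noindent\textbf{Notations:} Logarithms are natural. We write $X=|\mcx|$,
$X_h=|\mcx_h|$ and $A=|\mca|$. For a transition function $P$ and a function $f$
on states, $Pf(x,a)=\sum_{x'}P(x'|x,a)f(x')$.

\section{Problem Formulation}\label{sec:prob}

The model is that of \cite{leon}: an MDP $(\mcx,\mca,P,r)$ with finitely many
states and actions and the following structure.

\begin{assumption}
The set $\mcx$ is a disjoint union of layers $\mcx_0,\dots,\mcx_L$, where
$L\ge1$, $\mcx_0=\{x_0\}$ and $\mcx_L=\{x_L\}$. Every transition leads from one
layer to the next.
\end{assumption}

A \emph{pair} is a state-action pair $(x,a)$ with $x\ne x_L$. For
$x\in\mcx_h$ with $h<L$, let $S(x)=X_{h+1}$. A visit to $(x,a)$ produces an
\emph{outcome}, which consists of a reward in $[0,1]$ with mean $r(x,a)$ and a
next state with law $P(\cdot|x,a)$. Each outcome is a fresh draw from a fixed
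law that depends only on the pair.

A policy $\pi$ gives a distribution $\pi(\cdot|x)$ over actions at each state.
An episode is a trajectory $x_0,a_0,\dots,a_{L-1},x_L$, so it visits each pair
at most once. The value of $\pi$ is
\[
  V^{P,r}(\pi)=\mbe\Big[\sum_{h=0}^{L-1}r(x_h,a_h)\,\Big|\,P,\pi\Big],
\]
and $\pi^*$ denotes a policy of largest value. The learner knows neither $P$ nor
$r$. It chooses a policy $\pi_t$ before each episode $t=1,\dots,T$, and its
regret is
\[
  \Reg_T=\sum_{t=1}^T\big(V^{P,r}(\pi^*)-V^{P,r}(\pi_t)\big).
\]
We write $\mbe_t$ for expectation given the history before episode $t$,
including the choice of $\pi_t$.

\section{Preliminaries: Occupancy Measures}\label{sec:prelim}

Occupancy measures are needed only to describe the algorithm. For a transition
function $P'$ and a policy $\pi$, let $q^{P',\pi}(x,a,x')$ be the probability
that an episode under $(P',\pi)$ contains the step $(x,a,x')$. Write
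$q(x,a)=\sum_{x'}q(x,a,x')$ and $\langle q,r'\rangle=\sum_{x,a}q(x,a)r'(x,a)$.
By linearity of expectation,
\begin{equation}\label{eq:value}
  \langle q^{P',\pi},r'\rangle=V^{P',r'}(\pi).
\end{equation}

The policy induced by $q$ is $\pi^q(a|x)=q(x,a)/\sum_{a'}q(x,a')$, chosen
arbitrarily where the denominator vanishes. If $q=q^{P',\pi}$, then $\pi^q$
agrees with $\pi$ at every state that $(P',\pi)$ reaches with positive
probability. Hence
\begin{equation}\label{eq:induced}
  q=q^{P',\pi}\quad\Longrightarrow\quad q=q^{P',\pi^q}.
\end{equation}
For a set $\mcp$ of transition functions, $Q^{\mcp}$ is the set of all
$q^{P',\pi}$ with $P'\in\mcp$ and $\pi$ arbitrary.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} restates UCRL-LP. We index its quantities by episodes,
although they change only between epochs. Fix $\delta\in(0,1)$ and put
\[
  \ell=\log(TXA/\delta).
\]
Since $X\ge2$, we have $\ell\ge\log2$.

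\begin{algorithm}[t]
\caption{UCRL-LP \cite{leon}}\label{alg:main}
\begin{algorithmic}
\State Open the first epoch.
\For{$t=1,\dots,T$}
  \If{episode $t$ is the first of its epoch}
    \State Compute $\mcp_t$ and $\hat r_t$ from all outcomes so far.
    \State Solve \eqref{eq:lp} and set $\pi_t=\pi^{\hat q_t}$.
  \Else
    \State Carry over $\mcp_t,\hat r_t,\hat q_t,\pi_t$ from episode $t-1$.
  \EndIf
  \State Run $\pi_t$ for one episode and record the outcomes.
  \If{some pair has at least as many visits in this epoch as before it}
    \State Open a new epoch.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Confidence Sets}

Let $N_t(x,a)$ count the visits to $(x,a)$ before the epoch that contains
episode $t$, and let $n_t(x,a)$ count the visits within that epoch before
episode $t$. Put $N_t^+=\max\{1,N_t\}$. The epoch rule ensures that $n_t=0$ or
$n_t<N_t$ at every pair. In either case
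\begin{equation}\label{eq:doubling}
  N_t+n_t+1\le 2N_t^+ ,
\end{equation}
and this is all we use about the rule.

Let $\bar P_t(\cdot|x,a)$ and $\bar r_t(x,a)$ be the empirical next-state
distribution and the mean reward of the first $N_t(x,a)$ outcomes at $(x,a)$.
Both are zero if $N_t(x,a)=0$. The confidence radii are
\[
  \eps_t(x,a)=\sqrt{\frac{2S(x)\ell}{N_t^+(x,a)}},\qquad
  b_t(x,a)=\sqrt{\frac{2\ell}{N_t^+(x,a)}},
\]
so $b_t\le\eps_t$. The optimistic reward is $\hat r_t=\min\{1,\bar r_t+b_t\}$.
The set $\mcp_t$ consists of the layered transition functions $P'$ with
$\|P'(\cdot|x,a)-\bar P_t(\cdot|x,a)\|_1\le\eps_t(x,a)$ at every pair.

Call episode $t$ \emph{valid} if $P\in\mcp_t$ and $|\bar r_t-r|\le b_t$ at every
pair. Validity is determined before the episode starts. The following standard
lemma is proved in Appendix~\ref{ap:conf}.

\begin{lemma}\label{lem:conf}
With probability at least $1-3\delta$, all $T$ episodes are valid.
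\end{lemma}

\subsection{Linear Programming and Optimism}

The algorithm selects
\begin{equation}\label{eq:lp}
  \hat q_t\in\argmax_{q\in Q^{\mcp_t}}\ \langle q,\hat r_t\rangle. \tag{LP}
\end{equation}
In the first epoch $\hat r_t\equiv1$, so every occupancy measure is a maximizer,
including the uniform one used in \cite{leon}. The description of $Q^{\mcp_t}$
by linear constraints \cite{rosenberg} matters only for computation.

By \eqref{eq:induced}, $\hat q_t=q^{\hat P_t,\pi_t}$ for some
$\hat P_t\in\mcp_t$. In a valid episode, the triangle inequality gives
\begin{equation}\label{eq:close}
  \hat r_t-r\le2\eps_t,\qquad \|\hat P_t-P\|_1\le2\eps_t
\end{equation}
at every pair, the norm being taken over next states. In such an episode
$q^{P,\pi^*}$ is also feasible for \eqref{eq:lp} and $\hat r_t\ge r$, so
\eqref{eq:value} gives
\begin{equation}\label{eq:optimism}
  V^{\hat P_t,\hat r_t}(\pi_t)\ge\langle q^{P,\pi^*},\hat r_t\rangle
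  \ge V^{P,r}(\pi^*).
\end{equation}

\section{Main Results}\label{sec:main}

We now prove the main theorem of \cite{leon}, with an explicit constant and
$4\delta$ in place of $5\delta$. The proof bounds the regret by the radii that
the learner meets, and then adds up those radii.

\begin{theorem}\label{thm:main}
With probability at least $1-4\delta$, the regret of UCRL-LP satisfies
\[
  \Reg_T\le 14\,LX\sqrt{TA\log\Big(\frac{TXA}{\delta}\Big)}.
\]
\end{theorem}

\begin{proof}
Let $Z_t=\sum_{h=0}^{L-1}\eps_t(x_h,a_h)$, summed along the trajectory of
episode $t$. Let $\Delta_t=V^{P,r}(\pi^*)-V^{P,r}(\pi_t)$ if episode $t$ is
valid, and $\Delta_t=0$ otherwise.

\noindent{\bf Bounding the regret by the radii:} We use the following
multiplicative simulation lemma, proved in Appendix~\ref{ap:sim}.

\begin{lemma}\label{lem:sim}
Let $(P,r)$ and $(\hat P,\hat r)$ be two models on the same layers, with rewards
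in $[0,1]$. Let $\eps\ge0$ be a function on pairs such that $\hat r-r\le2\eps$
and $\|\hat P-P\|_1\le2\eps$ at every pair, and put
$Z=\sum_{h=0}^{L-1}\eps(x_h,a_h)$. Then, for every policy $\pi$,
\[
  \mbe\big[e^{-Z}\,\big|\,P,\pi\big]
  \le 1-\frac{V^{\hat P,\hat r}(\pi)-V^{P,r}(\pi)}{3L}.
\]
\end{lemma}

In a valid episode, Lemma~\ref{lem:sim}, \eqref{eq:close} and
\eqref{eq:optimism} give
\[
  \mbe_t\big[e^{-Z_t}\big]\le1-\frac{\Delta_t}{3L}\le e^{-\Delta_t/(3L)}.
\]
This also holds in an invalid episode, where $\Delta_t=0$ and $Z_t\ge0$. Since
$\Delta_t$ is determined before episode $t$, taking $\mbe_T,\dots,\mbe_1$ in
turn yields
\[
  \mbe\exp\Big(\sum_{t=1}^T\Big(\frac{\Delta_t}{3L}-Z_t\Big)\Big)\le1 .
\]
By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:markov}
  \sum_{t=1}^T\Delta_t\le3L\sum_{t=1}^TZ_t+3L\log\frac1\delta .
\end{equation}

\noindent{\bf Bounding the radii:} This step is deterministic and is proved in
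Appendix~\ref{ap:count}.

\begin{lemma}\label{lem:count}
In every run of the algorithm, $\sum_{t=1}^TZ_t\le4X\sqrt{TA\ell}$.
\end{lemma}

When all episodes are valid, $\Reg_T=\sum_t\Delta_t$. So \eqref{eq:markov} and
Lemmas~\ref{lem:conf} and~\ref{lem:count} show that, with probability at least
$1-4\delta$,
\[
  \Reg_T\le12LX\sqrt{TA\ell}+3L\log\frac1\delta .
\]
If $\ell\le T$, the last term is at most
$3L\ell\le3L\sqrt{T\ell}\le2LX\sqrt{TA\ell}$. If $\ell>T$, the theorem holds
because $\Reg_T\le LT\le L\sqrt{T\ell}$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:markov} needs no upper bound on $Z_t$. Applying the
Azuma--Hoeffding inequality to the radii does need one, and the radii start at
order $\sqrt\ell$ or more. This is the origin of the term $2L\sqrt T\,\ell$ in
\cite[Appendix II]{leon}, which exceeds the stated order when $\ell$ is much
larger than $X^2A$. Capping the reward radii at $1$ repairs that step. The proof
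above covers every $\delta$ without a cap.
\end{remark}

\section{Conclusion}\label{sec:concl}

The regret bound of UCRL-LP follows from three facts: the confidence sets
contain the true model, the Bellman equation gives \eqref{eq:idea}, and the radii
met by the learner have a bounded sum. Because \eqref{eq:idea} is already an
exponential moment bound, no further concentration argument is needed. A natural
question is whether a variance-sensitive form of Lemma~\ref{lem:sim} can also
shorten the analysis of algorithms with Bernstein-type confidence sets.

\begin{thebibliography}{99}

\bibitem{leon} V. Leon and S. R. Etesami, ``Online reinforcement learning in
Markov decision process using linear programming,'' in \emph{Proc. 62nd IEEE
Conference on Decision and Control}, 2023. Full version: arXiv:2304.00155.

\bibitem{jaksch} T. Jaksch, R. Ortner, and P. Auer, ``Near-optimal regret bounds
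for reinforcement learning,'' \emph{Journal of Machine Learning Research},
vol.~11, pp.~1563--1600, 2010.

\bibitem{rosenberg} A. Rosenberg and Y. Mansour, ``Online convex optimization in
adversarial Markov decision processes,'' in \emph{Proc. ICML}, 2019.
arXiv:1905.07773.

\bibitem{jin} C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu, ``Learning adversarial
Markov decision processes with bandit feedback and unknown transition,'' in
\emph{Proc. ICML}, 2020.

\bibitem{kearns} M. Kearns and S. Singh, ``Near-optimal reinforcement learning
in polynomial time,'' \emph{Machine Learning}, vol.~49, pp.~209--232, 2002.

\bibitem{neu} G. Neu and C. Pike-Burke, ``A unifying view of optimism in
episodic reinforcement learning,'' in \emph{Proc. NeurIPS}, 2020.
arXiv:2007.01891.

\bibitem{dann} C. Dann, T. Lattimore, and E. Brunskill, ``Unifying PAC and
regret: Uniform PAC bounds for episodic reinforcement learning,'' in
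\emph{Proc. NeurIPS}, 2017.

\bibitem{menard} P. M\'enard, O. D. Domingues, A. Jonsson, E. Kaufmann,
E. Leurent, and M. Valko, ``Fast active learning for pure exploration in
reinforcement learning,'' in \emph{Proc. ICML}, 2021. arXiv:2007.13442.

\bibitem{lobel} S. Lobel and R. Parr, ``An optimal tightness bound for the
simulation lemma,'' arXiv:2406.16249, 2024.

\bibitem{huang} R. Huang, J. Yang, and Y. Liang, ``Safe exploration incurs
nearly no additional sample complexity for reward-free RL,'' in
\emph{Proc. ICLR}, 2023. arXiv:2206.14057.

\bibitem{weissman} T. Weissman, E. Ordentlich, G. Seroussi, S. Verd\'u, and
M. J. Weinberger, ``Inequalities for the $L_1$ deviation of the empirical
distribution,'' Hewlett-Packard Laboratories, Tech. Rep. HPL-2003-97, 2003.

\bibitem{robbins} H. Robbins and D. Siegmund, ``A convergence theorem for non
negative almost supermartingales and some applications,'' in \emph{Optimizing
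Methods in Statistics}. Academic Press, 1971, pp.~233--257.

\bibitem{foster} D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, ``The
statistical complexity of interactive decision making,'' arXiv:2112.13487, 2021.

\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded
random variables,'' \emph{Journal of the American Statistical Association},
vol.~58, pp.~13--30, 1963.

\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:conf}}\label{ap:conf}

We use Hoeffding's inequality \cite{hoeffding}: if $\bar Y$ is the average of
$n$ independent $[0,1]$-valued variables with mean $\mu$, and $\eta>0$, then
each of the events $\bar Y-\mu\ge\eta$ and $\mu-\bar Y\ge\eta$ has probability
at most $e^{-2n\eta^2}$.

Draw $T$ independent outcomes for each pair in advance, and reveal the $k$-th at
the $k$-th visit. This does not change the law of the process. Fix a pair
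$(x,a)$ and $1\le n\le T$, write $S=S(x)$, and let $\bar r$ and $\bar P$ be the
estimates from its first $n$ outcomes. The event
$|\bar r-r|>\sqrt{2\ell/n}$ has probability at most $2e^{-4\ell}\le e^{-\ell}$.
For the transitions,
\[
  \|\bar P-P\|_1=2\max_B\big(\bar P(B)-P(B)\big),
\]
where $B$ ranges over the $2^S$ subsets of the next layer. Taking
$\eta=\sqrt{S\ell/(2n)}$, the event $\|\bar P-P\|_1>\sqrt{2S\ell/n}$ therefore
has probability at most $(2e^{-\ell})^S\le2e^{-\ell}$. Both estimates use
$e^{-\ell}\le1/2$.

There are at most $TXA$ choices of $(x,a,n)$, so the probability that any of
these events occurs is at most $3TXAe^{-\ell}=3\delta$. If none occurs, the
validity conditions hold wherever $N_t\ge1$. Where $N_t=0$, both errors are at
most $1$ and both radii are at least $\sqrt{2\log2}>1$.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:sim}}\label{ap:sim}

Let $v(x)$ be the expected remaining reward of $\pi$ in $(P,r)$ from state $x$,
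and let $v(x,a)$ be the same when the first action is $a$. Thus $v(x_L)=0$,
$v(x)=\sum_a\pi(a|x)v(x,a)$, and
\[
  v(x,a)=r(x,a)+Pv(x,a).
\]
Define $\hat v$ likewise in $(\hat P,\hat r)$. All these values lie in $[0,L]$,
and $\hat v(x')\le L-1$ for $x'\ne x_0$. On states and on pairs, put
\[
  u=3L+v-\hat v,\qquad\text{so that}\qquad u\ge2L.
\]
Subtracting the two Bellman equations gives, at every pair,
\begin{align*}
  Pu-u&=(\hat r-r)+(\hat P-P)\hat v\\
      &\le2\eps+2\eps(L-1)=2L\eps\le\eps u .
\end{align*}
Hence $Pu\le(1+\eps)u\le e^{\eps}u$. Dividing by $e^\eps$ and averaging over the
action, we obtain, under $(P,\pi)$,
\[
  \mbe\big[e^{-\eps(x_h,a_h)}u(x_{h+1})\,\big|\,x_0,a_0,\dots,x_h\big]\le u(x_h).
\]
Applying this for $h=L-1,\dots,0$ gives $\mbe[e^{-Z}u(x_L)]\le u(x_0)$. Since
$u(x_L)=3L$ and $u(x_0)=3L+V^{P,r}(\pi)-V^{\hat P,\hat r}(\pi)$, the lemma
follows.
\hfill$\blacksquare$

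\section{Proof of Lemma \ref{lem:count}}\label{ap:count}

If episode $t$ makes the $k$-th visit to $(x,a)$, then
$k=N_t(x,a)+n_t(x,a)+1$, so \eqref{eq:doubling} gives
$\eps_t(x,a)\le2\sqrt{S(x)\ell/k}$. Let $M(x,a)$ be the number of visits to
$(x,a)$ in all $T$ episodes. Every episode visits one pair in each nonterminal
layer, so
\[
  \sum_{x,a}S(x)M(x,a)=T(X_1+\dots+X_L)\le TX.
\]
By $\sum_{k=1}^Mk^{-1/2}\le2\sqrt M$ and the Cauchy--Schwarz inequality over the
at most $XA$ pairs,
\begin{align*}
  \sum_{t=1}^TZ_t&\le4\sqrt\ell\,\sum_{x,a}\sqrt{S(x)M(x,a)}\\
  &\le4\sqrt{\ell\cdot XA\cdot TX}=4X\sqrt{TA\ell}.
\end{align*}
\hfill$\blacksquare$

\end{document}
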